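# VAE Approximation Error: A Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with a simple encoder family usually falls short of the maximum likelihood, however large its networks are. The exponential family models with an exactly tight ELBO have been characterized, but this does not tell how much is lost on other data. We show that the loss is logarithmic. Consider $n$ independent coordinates, each a bounded non-constant signal plus Gaussian noise, and a Gaussian VAE with this noise level. Every tight VAE loses $\Omega(n)$ nats, whereas the best VAE loses $\Theta(\log n)$ nats. The lower bound allows arbitrary networks, an arbitrary prior and $\exp(n^c)$ latent variables. If the encoder covariance varies with the input by at most a constant factor, the optimal error is $\frac12\log n+O(\log\log n)$, even with full covariances and unlimited latent dimension. A logarithmic upper bound also holds for arbitrary data and decoder families with factorized Bernoulli encoders.

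## 1 Introduction

A variational autoencoder (VAE; Kingma & Welling, 2014; Rezende et al., 2014) fits a data distribution $p_d(x)$ using a prior $p(z)$, a *decoder* $p_\theta(x|z)$ and an *encoder* $q(z|x)$. In place of the log-likelihood $L(\theta)=\mathbb E_{p_d}\log p_\theta(x)$, it maximizes the evidence lower bound (ELBO)

$$
\begin{aligned}
L_B&=\mathbb E_{p_d}\big[\mathbb E_q\log p_\theta(x|z)-D_{\rm KL}(q(z|x)\,\|\,p(z))\big]\\
&=L(\theta)-\mathbb E_{p_d}D_{\rm KL}(q(z|x)\,\|\,p_\theta(z|x)).
\end{aligned}\tag{1}
$$

The encoder is commonly Gaussian or a product of Bernoulli distributions. The cost of this choice is hard to assess, because the decoder can change to suit the encoder. Cremer et al. (2018) observed this adaptation, and Yacoby et al. (2020) gave examples in which it damages the model.

Shekhovtsov, Schlesinger & Flach (2022), building on Arnold & Strauss (1991), determined the *consistent* exponential family VAEs, those whose ELBO is tight. They are harmoniums. In the Gaussian case they are the linear VAEs studied by Lucas et al. (2019). The authors concluded that deeper networks neither enlarge this set nor decrease the resulting error. Their quantitative theorem, however, requires finite spaces and posterior probabilities bounded from below. In the other direction, Dai & Wipf (2019) showed that the error can tend to zero together with the decoder noise, a limit also studied by Reizinger et al. (2022). These results leave the size of the error at a fixed noise level undetermined.

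Logarithmic overheads are familiar in lossy source coding (Zhang et al., 1997; Yang & Zhang, 1999) and channel simulation (Harsha et al., 2010; Li & El Gamal, 2018; Sriramu & Wagner, 2024). Our upper bounds adapt those constructions. Their converse theorems concern discrete messages and do not apply to stochastic encoders. For example, a Gaussian source has logarithmic quantization redundancy but zero VAE error.

This paper determines the order of the approximation error. We first show that unrestricted networks lose only logarithmically many nats in total, without reducing the decoder noise. Thus larger networks can decrease the error from linear to logarithmic, although the consistent set stays the same. Our main results are the matching lower bounds. They permit overcomplete latent spaces and assume no regularity of the networks.

## 2 Problem Statement

Following Shekhovtsov et al. (2022), we measure a VAE by $L(\theta_{\rm ML})-L_B$, where $\theta_{\rm ML}$ maximizes the likelihood. Write

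$$P(x,z)=p(z)p_\theta(x|z),\qquad Q(x,z)=p_d(x)q(z|x).$$

If some decoder generates the data exactly, this *approximation error* equals

$$
\mathcal E=D_{\rm KL}(Q\,\|\,P)=D_{\rm KL}(p_d\,\|\,p_\theta)+\mathbb E_{p_d}D_{\rm KL}(q(z|x)\,\|\,p_\theta(z|x)).\tag{2}
$$

We study its infimum when the networks range over all measurable maps. Lower bounds therefore hold for every architecture and training algorithm. The maps in our upper bounds take finitely many values, and ReLU networks can approach their ELBO arbitrarily closely. Logarithms are natural.

## 3 Theoretical Analysis

We choose units in which the decoder noise has variance one.

**Assumption 1 (Gaussian VAE).** Let $x\in\mathbb R^n$ and $z\in\mathbb R^m$. The prior is any density, and

$$p_\theta(x|z)=\mathcal N(f(z),I),\qquad q(z|x)=\mathcal N(\mu(x),\Sigma(x)),$$

with measurable $f$, $\mu$ and $\Sigma\succ0$.

The VAE is *standard* if its prior is $\mathcal N(0,I)$ and $\Sigma$ is diagonal. It is *$\kappa$-regular* if $\Sigma(x)\preceq\kappa\Sigma(x')$ for all $x,x'$. Encoders whose log-variances are clamped to a fixed interval are $\kappa$-regular for a fixed $\kappa$.

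A law $\nu$ on $\mathbb R$ defines the *source*

$$p_d=\rho^{\otimes n},\qquad \rho=\nu*\mathcal N(0,1).$$

A coordinatewise decoder generates this source exactly. We call the source *bounded* if $\nu$ has compact support and is not a point mass.

**The error is at most logarithmic.**

**Theorem 1.**

(a) *Let $p_d$ be any data distribution and $p_\theta$ any latent variable model. Suppose that $L(\theta)$, the rate $\mathcal I=\mathbb E_{p_d}D_{\rm KL}(p_\theta(z|x)\|p(z))$ and each $\mathbb E_{p_d}|\log p_\theta(x|z)|$ are finite. There is a VAE with finitely many latent bits, a uniform prior and a factorized encoder, whose decoder outputs only distributions from $\{p_\theta(\cdot|z)\}$, such that*

$$L_B\ge L(\theta)-\log(2+\mathcal I)-9 .$$

(b) *Let $p_d$ be any mixture of distributions $\mathcal N(y,I)$ with $y\in[-R,R]^n$. There is a standard Gaussian VAE with $m=1$ and*

$$\mathcal E\le\log(1+\sqrt n)+\tfrac12\log\big(8\log(2n(1+4R^2))\big)+10 .$$

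(c) *For a bounded source, there is a standard Gaussian VAE with $m=1$, constant encoder variance and $\mathcal E\le\frac12\log n+O(\log\log n)$.*

The proof is in Appendix A.1. It replaces the latent space by a random code and lets the encoder select the best codeword.

**The logarithm cannot be avoided.** A stochastic encoder with many latent variables might do better than a code. For a Gaussian source it does, since a linear VAE has error zero. The next two theorems show that this case is exceptional.

**Theorem 2.** *For every bounded source and every $\kappa\ge1$ there is a constant $C$ such that, for $n\ge3$, every $\kappa$-regular Gaussian VAE of any latent dimension satisfies*

$$\mathcal E\ge\tfrac12\log n-9\log\log n-C .$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every non-Gaussian source and all sufficiently large $n$, every Gaussian VAE with diagonal $\Sigma$ and $m\le\exp(n^c)$ satisfies*

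$$\mathcal E\ge c\log n .$$

Theorem 3 places no restriction on the encoder variances.

The proofs, in Appendices A.2–A.4, use recurrence. The set on which $P$ and $Q$ roughly agree has $P$-probability at least about $e^{-\mathcal E}$. Shifting $o(\sqrt n)$ random coordinates hardly changes $P$. If $e^{\mathcal E}\ll\sqrt n$, a sequence of such shifts must therefore return to this set. At a return, the encoder has to reproduce the divergence between two exact posteriors of the source. We show that Gaussian encoders cannot do this often enough.

**Corollary 1.** *For a bounded source, the infimum of the approximation error is as follows. The statements hold with either the standard prior or a learned prior.*

| Gaussian VAEs | Optimal error |
|---|---|
| consistent, diagonal | $\Omega(n)$ |
| diagonal, $m\le\exp(n^c)$ | $\Theta(\log n)$ |
| $\kappa$-regular, any $m$ | $\frac12\log n+O(\log\log n)$ |

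*Proof.* A consistent diagonal Gaussian VAE has a Gaussian marginal $p_\theta(x)$ (Shekhovtsov et al., 2022, Section 3.1). By (2), its error is at least $nD_{\rm KL}(\rho\|\rho_G)$, where $\rho_G\ne\rho$ is the Gaussian with the mean and variance of $\rho$. The other rows follow from Theorems 1–3. ∎

### 3.1 Cases Analysis

**Coordinatewise networks.** Suppose each coordinate of a bounded source is modeled by its own VAE with one latent variable. This class contains the maximum likelihood decoder. Its optimal error is $n$ times the scalar optimum. The scalar optimum is positive, since otherwise products of scalar VAEs would contradict Theorem 3. Networks that couple the coordinates reduce the error to $O(\log n)$, even though the data coordinates are independent.

**Gaussian VAE for images.** Shekhovtsov et al. (2022) generate data from a ground-truth decoder with $n=12288$, colour values in $[-1,1]$ and noise level $0.05$. Theorem 1(b), with $R=20$, gives a standard VAE with error below 18 nats per image, about $0.002$ bits per dimension. A larger loss on these data must be due to the architecture or the optimization.

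**Bernoulli VAE for documents.** For discrete data, $p_\theta(x|z)\le1$ implies $\mathcal I\le-L(\theta)$. Consider any latent variable model with a multinomial decoder and negative log-likelihood of 400 nats per document. Theorem 1(a) matches it to within 15 nats with a factorized encoder, given enough bits.

## 4 Conclusions

At a fixed noise level, the error imposed by a Gaussian encoder family is unbounded in the data dimension, but grows only logarithmically. The consistent set describes where the ELBO gap vanishes. It is a poor guide to the ELBO optimum in high dimension, where inconsistent models can be better by $\Omega(n)$ nats. Appendix B states the limits of these results.

## References

- B. C. Arnold and D. J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. R. Stat. Soc. B*, 1991.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
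- C. Cremer, X. Li and D. Duvenaud. Inference suboptimality in variational autoencoders. *ICML*, 2018.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- M. Kac. On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.*, 1947.
- D. P. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
- D. H. J. Polymath. A new proof of the density Hales–Jewett theorem. *Ann. of Math.*, 2012.
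- P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- D. J. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
- A. Shekhovtsov, D. Schlesinger and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022. arXiv:2102.09310.
- S. M. Sriramu and A. B. Wagner. Optimal redundancy in exact channel synthesis. *ISIT*, 2024.
- Y. Yacoby, W. Pan and F. Doshi-Velez. Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124, 2020.
- E.-H. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets. *IEEE Trans. Inf. Theory*, 1999.
- Z. Zhang, E.-H. Yang and V. K. Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. *IEEE Trans. Inf. Theory*, 1997.

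# Appendix

## A Proofs

Throughout, a probability is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the VAEs considered. Constants may depend on $\nu$ and $\kappa$, but not on $n$, $m$ or the networks.

### A.1 Proof of Theorem 1

Put $\iota(x,z)=\log[p_\theta(x|z)/p_\theta(x)]$. A *code* is a finite list of points $z_k$ with weights $w_k>0$ and $\sum w_k\le1$. Its *value* is $\mathbb E_{p_d}\max_k\log(w_kp_\theta(x|z_k))$. The following construction adapts the Poisson representation of Li & El Gamal (2018).

**Proposition A.1.** *Let $\bar\iota(z)$ be measurable, and let $\Delta=\mathbb E|\iota(x,z)-\bar\iota(z)|$ under $p_d(x)p_\theta(z|x)$. Some code has value at least $L(\theta)-\log(1+\Delta)-8$.*

*Proof.* Let $b=2+\Delta$. Draw a Poisson process $(z_k,s_k)$ with intensity

$$p(dz)\,e^s\,\frac{e^{-|s-\bar\iota(z)|/b}}{2b}\,ds .$$

Then $T=\sum_ke^{-s_k}$ has mean one. Set $Y(x)=\max\{0,\inf_k(s_k-\iota(x,z_k))\}$. For $y\ge0$, the expected number of points with $s_k\le\iota(x,z_k)+y$ is

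$$e^y\,\mathbb E_{p_\theta(z|x)}\int_0^\infty e^{-\tau}\frac{e^{-|\iota+y-\tau-\bar\iota|/b}}{2b}\,d\tau\ \ge\ e^{(1-1/b)y-A(x)},$$

where $A(x)=\log(2b+2)+\mathbb E_{p_\theta(z|x)}|\iota-\bar\iota|/b$. Here we used the triangle and Jensen inequalities. Hence $\Pr(Y(x)>y)\le\exp(-e^{(1-1/b)y-A(x)})$. Integrating in $y$ and averaging over $x$ gives

$$\mathbb EY\le\frac b{b-1}\big(\log(2b+2)+2\big)\le\log(1+\Delta)+2\log6+4 .$$

Since $\log T\le T-1$, some realization has $\mathbb E_{p_d}Y+\log T\le\log(1+\Delta)+7.6$. Take $w_k=e^{-s_k}/T$. By monotone convergence, finitely many of its points give the required value. ∎

**Part (a).** The negative part of $\iota$ has expectation at most $1/e$, so $\bar\iota=0$ gives $\Delta\le\mathcal I+1$. By Kraft's inequality there is a prefix code with lengths $\lceil\log_2(1/w_k)\rceil$. Let $m$ be the largest length.

The decoder outputs $p_\theta(\cdot|z_k)$ if its input begins with word $k$, and $p_\theta(\cdot|z_1)$ if it begins with no word. The encoder writes the word of the best $k$ and leaves the remaining bits fair. This encoder factorizes, and its divergence from the prior is at most $\log(2/w_k)$. So $L_B$ is at least the value of the code minus $\log 2$. By continuity, sufficiently large finite logits achieve the stated bound.

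**Part (b).** Let $p_\theta=p_d$, with the mixture mean $y$ as the latent variable. Then $\nabla_x\iota=y-\mathbb E[y|x]$. For $\bar\iota=\mathbb E[\iota|y]$, the Gaussian Poincaré inequality gives

$$\Delta^2\le\mathbb E\|y-\mathbb E[y|x]\|^2\le\mathbb E\|y-x\|^2=n .$$

Given a code $(y_k,w_k)$, choose disjoint intervals $I_k\subset[0,1]$ of lengths $w_k$. Set $f=y_k$ on $I_k$ and $f=y_1$ elsewhere. For the best $k$, center the encoder at the midpoint of $I_k$, with standard deviation $w_k/a$, where $a^2=8\log(2n(1+4R^2))$.

The divergence of this encoder from $\mathcal N(0,1)$ is at most $\log(a/w_k)+\frac12$. It leaves $I_k$ with probability at most $2e^{-a^2/8}$. Since $\mathbb E\max_l\frac12\|x-y_l\|^2\le n(1+4R^2)$, this event costs at most one nat. So $L_B$ is at least the value of the code minus $(\log a+\frac32)$, which proves (b).

**Part (c).** The construction just given has constant variance when the weights are equal. We obtain equal weights by the classical fixed-rate argument (Zhang et al., 1997). Define

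$$h(x)=\log\int e^{xy-y^2/2}\,\nu(dy),\tag{3}$$

so that $\iota(x,y)=\sum_i(x_iy_i-y_i^2/2-h(x_i))$. The $i$-th summand is $O(1+|x_i|)$. For fixed $x$, let $\Psi(\lambda)=\log\mathbb E_{\nu^{\otimes n}}e^{\lambda\iota}$. Then $\Psi(1)=0$, and $\Psi'(1)$ is a sum of i.i.d. subgaussian functions of the $x_i$, with total mean $\mathcal I$.

Outside a negligible set of $x$,

$$|\Psi'(1)-\mathcal I|\le\sqrt n\log n,\qquad \sum_i(1+|x_i|)^3=O(n),\qquad \Psi''\asymp n\ \text{ on }[\tfrac12,2].$$

For the lower bound on $\Psi''$, note that $x_iy-y^2/2$ is $\nu$-almost surely constant for at most one value of $x_i$.

For $0\le s\le\sqrt n$, choose $\lambda$ with $\Psi'(\lambda)=\mathcal I-s$. Under the law tilted by $e^{\lambda\iota}$, the Berry–Esseen theorem gives probability $\Omega(n^{-1/2})$ to the event $\iota\in[\mathcal I-s,\mathcal I-s+C]$. Undoing the tilt and expanding $\Psi(1)$ around $\lambda$ gives

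$$e^{\mathcal I}\,\nu^{\otimes n}(\iota\ge\mathcal I-s)\ge\frac1{C\sqrt n}\exp\Big(s-\frac{C(\Psi'(1)-\mathcal I)^2}n\Big).$$

Draw $\lceil e^{\mathcal I}\rceil$ independent codewords from $\nu^{\otimes n}$ and give them equal weights. Take $s=\frac12\log n+2\log\log n+C(\Psi'(1)-\mathcal I)^2/n$. Except with negligible probability, some codeword has $\iota\ge\mathcal I-s$. The exceptions contribute $o(1)$ to the expected value, because $|\iota|\le C\sum_i(1+|x_i|)$. Since $\mathbb Es=\frac12\log n+O(\log\log n)$, part (c) follows. ∎

All these maps take finitely many values. They are almost everywhere limits of uniformly bounded ReLU networks. Approximating first the encoder and then the decoder, the ELBO converges by dominated convergence.

### A.2 Sparse shifts and recurrence

For Theorems 2 and 3 we may assume that $n$ is large and $\mathcal E\le\frac12\log n$. With $h$ from (3),

$$U(x,z):=\log\frac{Q(x,z)}{P(x,z)}=\sum_ih(x_i)-\langle x,f(z)\rangle+\tfrac12\|f(z)\|^2+\log\frac{q(z|x)}{p(z)} .$$

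Put $\Lambda=\mathcal E+2$ and $G=\{|U|\le\Lambda\}$. We have $\mathbb E_QU=\mathcal E$ and $\mathbb E_Qe^{-U}\le1$, so $\mathbb E_QU_+\le\mathcal E+1$. Markov's inequality gives $Q(U>\Lambda)\le1-1/\Lambda$ and $Q(U<-\Lambda)\le e^{-\Lambda}\le1/(2\Lambda)$. Thus

$$Q(G)\ge\frac1{2\Lambda},\qquad e^{-\Lambda}P\le Q\le e^\Lambda P\ \text{ on }G.\tag{4}$$

In particular, a subset of $G$ is negligible under $P$ if and only if it is negligible under $Q$.

Fix a smooth, compactly supported $\omega\ge0$, not identically zero, and let $t$ range over a fixed bounded set. A *shift of size $r$* includes each index $i$ in a set $W$ independently with probability $\chi(x_i)$. Here $\chi=r\omega/n+O(r^2/n^2)$, and $\chi$ vanishes off the support of $\omega$. The shift replaces $x$ by $x'=x+t\mathbf 1_W$ and keeps $z$. The set $W$ is independent of $z$ given $x$. Direct subtraction yields

$$U(x',z)-U(x,z)=\ell(z)+D(t)-tS(z),\tag{5}$$

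where

$$\ell=\log\frac{q(z|x')}{q(z|x)},\qquad S=\sum_{i\in W}\big(f_i(z)-h'(x_i)\big),$$

$$D(t)=\sum_{i\in W}\big[h(x_i+t)-h(x_i)-th'(x_i)\big].$$

**Lemma A.2.** *Let $r\le\sqrt n/\log^2n$.*

(i) *Let $P'$ be the law of $(x',z)$ when $(x,z)\sim P$. Every $P$-negligible set is $P'$-negligible. For $0\le b\le1$, we have $\mathbb E_{P'}b\ge\frac12\mathbb E_Pb$ up to a negligible term.*

(ii) *If also $r\ge\log^6n$, then on $G$, except with negligible probability, $|W|\asymp r$ and $|S|\le\sqrt r\log^2n$.*

*Proof.* (i) Let $\xi=x-f(z)$. The density $Z=dP'/dP$ equals $\prod_i(1+a_i)$, where

$$a_i=-\chi(x_i)+\chi(x_i-t)e^{t\xi_i-t^2/2}.$$

Given $z$, the $a_i$ are independent and centered, with $\mathbb Ea_i^2\le Cr^2/n^2$ and $a_i\ge-Cr/n$. Hence $\mathbb E_PZ^2=O(1)$, and Cauchy–Schwarz gives the first claim. For $k=\log^2n$, Taylor's formula gives $\mathbb E(1+a_i)^{-k}\le1+Ck^2r^2/n^2$. So $\mathbb E_PZ^{-k}=O(1)$ and $P(Z<\frac12)=O(2^{-k})$. This gives the second claim.

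(ii) Let $g=\log\rho$, so that $f_i-h'(x_i)=-\xi_i-g'(x_i)$. Under $P$, given $z$, the variables $\omega(x_i)\xi_i-\omega'(x_i)$ are independent, centered and subgaussian. Under $Q$, the same holds for $\omega'(x_i)+\omega(x_i)g'(x_i)$. In both cases centering follows by integration by parts.

By (4), outside a negligible subset of $G$,

$$\sum_i\omega(x_i)(\xi_i+g'(x_i))=O(\sqrt n\log n),\qquad \sum_i\omega(x_i)\asymp n,$$

and also $\|\xi\|^2\le2n$ and $\|\xi\|_\infty\le\log n$. For such $(x,z)$, the sum $S$ has mean $O(1)$ and variance $O(r)$ over the choice of $W$. Its summands are independent and $O(\log n)$. Bernstein's inequality, applied to $S$ and $|W|$, finishes the proof. ∎

Suppose now that $\operatorname{supp}\omega$ and $\operatorname{supp}\omega+t$ are disjoint. Let each coordinate jump by $t$ at rate $\omega(x_i)/n$, and call this Markov process $X_r$, with $X_0=x$. No coordinate jumps twice. So $X_r$ is a shift of size $r$ with $\chi=1-e^{-r\omega/n}$, and the law of $W$ does not depend on $t$.

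**Lemma A.3.** *If $2Nr\le\sqrt n/\log^2n$, then for every measurable $G'$, up to a negligible term,*

$$P\big((x,z)\in G',\ (X_{jr},z)\notin G'\text{ for }1\le j\le N\big)\le 2/N .$$

*Proof.* Call this probability $\beta$. For $0\le i\le N$, consider the event that the process is in $G'$ at time $ir$ and outside $G'$ at the next $N$ multiples of $r$. These events are disjoint. By the Markov property and Lemma A.2(i), each has probability at least $\beta/2$, up to a negligible term. ∎

This is the recurrence argument of Kac (1947), applied to an almost invariant measure. The near invariance of product measures under $o(\sqrt n)$ random changes is also used in density Hales–Jewett arguments (Polymath, 2012).

We use two dimension-free facts about a nonzero polynomial $F$ of degree at most two in independent standard Gaussians:

$$\Pr\big(|F-\mathbb EF|>y\sqrt{\operatorname{Var}F}\big)\le Ce^{-y/C},\tag{6}$$

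$$\Pr\big(|F|\le\varepsilon\|F\|_2\big)\le C\sqrt\varepsilon .\tag{7}$$

See Janson (1997, Theorem 6.7) and Carbery & Wright (2001). By (7), if $|F|\le M$ with probability at least $\alpha$, then $\|F\|_2\le C^2M/\alpha^2$.

Finally, diagonalize the two encoder covariances simultaneously. Write $\mu_j,s_j$ and $\mu'_j,s'_j$ for the means and standard deviations at $x$ and $x'$. Set

$$\eta_j=\frac{z_j-\mu_j}{s_j},\qquad 1+B_j=\frac{s_j^2}{s_j'^2},\qquad b_j=(1+B_j)\frac{\mu'_j-\mu_j}{s_j}.$$

Then

$$
\begin{aligned}
\ell&=\sum_j\Big[-\psi(B_j,b_j)-\tfrac12B_j(\eta_j^2-1)+b_j\eta_j\Big],\\
\psi(B,b)&=\frac{B-\log(1+B)}2+\frac{b^2}{2(1+B)} .
\end{aligned}\tag{8}
$$

Under $q(\cdot|x)$, the mean of $\ell$ is $-\sum_j\psi(B_j,b_j)$ and its variance is $\sum_j(B_j^2/2+b_j^2)$.

### A.3 Proof of Theorem 2

The idea is that divergences between regular Gaussians are nearly symmetric, while divergences between posteriors of a bounded source can be arbitrarily asymmetric.

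Let $k_+=D_{\rm KL}(q(\cdot|x)\|q(\cdot|x'))$, and let $k_-$ be the reverse divergence. Regularity gives $1+B_j\in[1/\kappa,\kappa]$. By (8), there is a constant $C_\kappa$ such that $k_-\le C_\kappa k_+$, and such that each log-likelihood ratio has variance at most $C_\kappa$ times the corresponding divergence.

**Choice of the shift.** The function $h'$ is bounded and strictly increasing. Define

$$d_+(x)=h(x+t)-h(x)-th'(x),\qquad d_-(x)=h(x)-h(x+t)+th'(x+t).$$

At $x=-t$, as $t\to\infty$,

$$d_+=\int_{-t}^0\big(h'(s)-h'(-t)\big)ds=o(t),\qquad d_++d_-=t\big(h'(0)-h'(-t)\big)=\Omega(t).$$

We can therefore fix $t$, and a function $\omega$ supported in a short interval around $-t$, so that $d_-\ge2C_\kappa d_+>0$ on its support. For $D_\pm=\sum_{i\in W}d_\pm(x_i)$ we get

$$D_-\ge2C_\kappa D_+,\qquad D_\pm\asymp|W|.\tag{9}$$

Call $x$ *rich* if $q(\{z:(x,z)\in G\}\,|\,x)\ge1/n$. Let $G'$ be the part of $G$ with rich $x$. By (4),

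$$P(G')\ge e^{-\Lambda}/(4\Lambda).\tag{10}$$

We show that a return from $G'$ to $G'$ has negligible probability at every time $r\in[\log^6n,\sqrt n/\log^2n]$.

**Forward bound.** Draw $(x,z)\sim Q$ and $x'=X_r$. By (6), except with negligible probability, $|\ell+k_+|\le C\sqrt{k_+}\log^2n$. If both $(x,z)$ and $(x',z)$ lie in $G$, then (5) and Lemma A.2(ii) give $\ell=-D_++O(\sqrt r\log^2n)$ and $D_+\asymp r$. Outside a negligible event, a return therefore implies

$$k_+\le D_++o(r).\tag{11}$$

**Backward bound.** Put $\chi^*(y)=\chi(y-t)\rho(y-t)/\rho(y)$. Given $x'$, the indices belong to $W$ independently with probabilities $\chi^*(x'_i)/(1+\chi^*(x'_i))$. Thus $x$ arises from $x'$ by a shift of size $r$, with displacement $-t$ and smooth weight $\omega(y-t)\rho(y-t)/\rho(y)$.

The density of $x'$ relative to $\rho^{\otimes n}$ is $\prod_i(1-\chi+\chi^*)(x'_i)$, which has bounded second moment. To prove that an event depending on $(x,x')$ is negligible, we may therefore draw $x'$ from $\rho^{\otimes n}$ and apply this backward shift.

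Do so, and draw $z'\sim q(\cdot|x')$ independently of $W$. Since $P(U>\log^2n)\le e^{-\log^2n}$, (4) and Lemma A.2(i) show that the event

$$(x',z')\in G,\qquad U(x,z')>\log^2n$$

is negligible. Apply (5), (6) and Lemma A.2(ii) to the backward shift. Outside a negligible event, $(x',z')\in G$ implies

$$-k_--C\sqrt{k_-}\log^2n+D_--C\sqrt r\log^2n\le\log^2n+\Lambda,$$

and hence

$$k_-\ge D_--o(r).\tag{12}$$

Inequality (12) does not involve $z'$. If $x'$ is rich, then $(x',z')\in G$ has conditional probability at least $1/n$. So the event that $x'$ is rich and (12) fails is negligible.

**Conclusion.** Inequalities (9), (11) and (12) contradict $k_-\le C_\kappa k_+$. Returns to $G'$ are therefore negligible under $Q$, and by (4) also under $P$. Apply Lemma A.3 with $r=\log^6n$ and $N=\lfloor\sqrt n/(2\log^8n)\rfloor$. It gives $P(G')\le C\log^8n/\sqrt n$. By (10), $e^{-\Lambda}\le C\log^9n/\sqrt n$, which is the theorem. ∎

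### A.4 Proof of Theorem 3

Suppose that $\mathcal E\le c\log n$ and $m\le e^u$, where $u=n^c$. Without regularity, one latent coordinate with an extreme variance could dominate $\ell$. We first show that this does not happen on most of $G$.

**Lemma A.4.** *There is $G'\subset G$ with $Q(G\setminus G')=O(e^{-u})$ such that, whenever $(x,z),(x',z)\in G'$, every $j$ satisfies*

$$\eta_j(x,z)^2\le6u,\qquad|\log s_j(x)-\log s_j(x')|=O(u).$$

*Proof.* Fix $j$ and write $z=(\bar z,v)$ with $v=z_j$. We remove from $G$ a set of $Q$-probability $O(e^{-2u})$ and then take a union bound over $j$. By (4), it also suffices that a removed set have $P$-probability $O(e^{-3u})$. Write $\gamma_z=\mathcal N(f(z),I)$. The symbols $H,H_1,H_2,H_3$ denote quantities of the form $e^{O(u)}$.

*Step 1: each $z$ meets few labels.* Remove the pairs with $\eta_j^2>6u$. Give $x$ the *label* $k=(a,b)$, where $a=\lfloor\log s_j(x)\rfloor$ and $b=\lfloor e^{-a}\mu_j(x)\rfloor$. All remaining pairs with label $k$ have $v$ in an interval $I_k$ of length $O(\sqrt u\,e^a)$.

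Let $V=\log P(v|x,\bar z)$. Then

$$U=\log\frac{Q(x,\bar z)}{P(x,\bar z)}+\big(\log q_j(v|x)-V\big).$$

Each summand is below $-2u$ with $Q$-probability at most $e^{-2u}$. Remove these events. Since $|U|\le u$ on $G$, the remaining pairs satisfy $\log s_j(x)=-V+O(u)$.

We have $\nabla_xV=\mathbb E_P[\xi|x,\bar z]-\xi$, whose mean squared norm is at most $n$. The Gaussian Poincaré inequality and Chebyshev's inequality give $|V-\mathbb E_P[V|z]|\le\sqrt n\,e^{3u/2}$ outside $P$-probability $e^{-3u}$. After one more removal, each $z$ is paired with at most $H_1$ labels.

*Step 2: each label overlaps the decoder distribution.* Let $\alpha$ be the law of $x$ under $Q$, given $\bar z$ and the label $k$. Let $E$ be the set of $x$ with label $k$ that are still paired with $z$. Remove all of $E$ if

$$\gamma_z(E)<e^{-3u}/H_1\qquad\text{or}\qquad\alpha(E)<e^{-3u}.$$

The first rule removes $P$-probability at most $e^{-3u}$. Since $q_j(v|x)\le e^{-a}$, the second removes conditional $Q$-probability at most $e^{-3u}e^{-a}|I_k|=O(e^{-2u})$.

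On a surviving set $E$, the density ratio $\alpha/\gamma_z$ is constant up to a factor $H$, because $U$ and $\log q_j(v|x)$ vary there by $O(u)$. Consequently

$$\int\sqrt{\alpha\gamma_z}\ \ge\ \sqrt{\alpha(E)\gamma_z(E)}\,/H\ \ge\ 1/H_2 .$$

*Step 3: each label meets few other labels.* Fix $\bar z$ and $k$. Among the values of $v$ at which $k$ survives, choose a maximal family whose decoder means are at least $d$ apart, where $e^{-d^2/8}=1/(2H_2^2)$. Recall that $\int\sqrt{\gamma_z\gamma_{z'}}=e^{-\|f(z)-f(z')\|^2/8}$. For any $M$ members of the family,

$$\frac M{H_2}\le\Big\|\sum\sqrt{\gamma_z}\Big\|_2\le\Big(M+\frac{M^2}{2H_2^2}\Big)^{1/2}.$$

So the family has at most $2H_2^2$ members.

Suppose a label $k'$ survives at some $v$ at which $k$ survives. The set of $x$ with label $k'$ then has $\gamma_z$-probability at least $1/H$. Some member of the family has its mean within $d$ of $f(z)$. By Cauchy–Schwarz, it gives this set probability at least $e^{-d^2}/H^2$. Different labels define disjoint sets, so there are at most $H_3$ such labels $k'=(a',b')$.

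Remove the pairs with label $k$ for which $v\in I_{k'}$ for one of these labels with $a'\le a-Cu$. Their conditional $Q$-probability is $O(H_3\sqrt u\,e^{-Cu})$, which is $O(e^{-2u})$ for large $C$. Any two remaining pairs with the same $z$ have $|a-a'|\le Cu$. ∎

In the rest of the proof, $K$ denotes a quantity $n^{O(c)}$ that may change from line to line. The constant in its exponent is absolute.

**Choice of the shift.** There is a point at which $h''''<0$. Otherwise $h''$ would be convex. A non-constant convex function grows at least linearly in one direction, which would contradict $h(x)\le x^2/2$. So $h''$ would be constant and $\rho$ would be Gaussian.

Choose a closed interval $[x_0,x_0+4\tau]$ on which $h''''<0$. Let $\omega$ be supported in $[x_0,x_0+\tau]$, and let $t\in[2\tau,3\tau]$. Then

$$D''''\le-|W|/C\quad\text{on }[0,3\tau].\tag{13}$$

**Three returns on a line.** Take $G'$ from Lemma A.4. By (4), $P(G')\ge n^{-2c}$. Apply Lemma A.3 with step $n^{1/4}$ and $N=\lceil8n^{2c}\rceil$. For each $t$, the process starts in $G'$ and returns within $N$ steps with probability at least $n^{-2c}/2$. Now draw $t$ uniformly. There is then a time $r\in[n^{1/4},Nn^{1/4}]$ at which the return probability is at least $1/K$.

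Draw three independent values of $t$ for the same $(x,z,W)$. By Jensen's inequality, all three return with probability at least $1/K$. Discard the triples with a gap smaller than a sufficiently small $1/K$, and the negligible event of Lemma A.2(ii). Then pass to $Q$ by (4).

Under $Q$, the variable $z$ is independent of the shifts given $x$. We can therefore fix $x$, a set $W$ with $|W|\asymp r$, and values $t_1<t_2<t_3$ separated by at least $1/K$, with the following property. There is a set $A$ with $q(A|x)\ge1/K$ such that, for $z\in A$, the pair $(x,z)$ and all three shifted pairs lie in $G'$, and

$$\ell_k(z)=-D(t_k)+t_kS(z)+O(\Lambda),\qquad|S(z)|\le K\sqrt r .\tag{14}$$

Here $\ell_k$ is the log-likelihood ratio for the shift $t_k$.

**The natural parameters are nearly collinear.** Let $\vartheta_{kj}=(B_{kj},b_{kj})$ be the coefficients of $\ell_k$ in (8). Put

$$\vartheta_j=(B_j,b_j)=\vartheta_{3j}/t_3,\qquad e_j=\max_{k=1,2}\|\vartheta_{kj}-t_k\vartheta_j\| .$$

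By (14), on $A$ the polynomial $\ell_k-(t_k/t_3)\ell_3$ is within $O(\Lambda)$ of a constant, and $\ell_3$ is within $K\sqrt r$ of a constant. Hence (7) and (8) give

$$\sum_je_j^2\le K,\qquad\sum_j\|\vartheta_j\|^2\le Kr.\tag{15}$$

Let $\beta=1-t_2/t_3\ge1/K$ and $J=\{j:e_j\le\beta/2\}$. At most $K$ indices lie outside $J$. By Lemma A.4, each of them contributes $O(u)$ to $\ell_k$ on $A$. So the sum in (8), restricted to $J$, is still within $K\sqrt r$ of $-D(t_k)$ on $A$. Applying (7) again gives

$$\sum_{j\in J}\psi(\vartheta_{kj})=D(t_k)+O(K\sqrt r),\qquad k=1,2,3.\tag{16}$$

We next replace $\vartheta_{kj}$ by $t_k\vartheta_j$. For $k=3$ they are equal. Let $k\le2$ and $j\in J$. Since $1+t_3B_j>0$, we have $1+t_kB_j\ge\beta$. So $1+B\ge\beta/2$ along the segment joining the two points.

Put $y=b/(1+B)$. At $\vartheta_{kj}$ this equals $(\mu'_j-\mu_j)/s_j$. Evaluating at any $z\in A$ and using Lemma A.4 gives

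$$|y|\le|\eta_j|+\frac{|\eta'_j|}{\sqrt{1+B}}\le K,\qquad\text{where }\eta'_j=\frac{z_j-\mu'_j}{s'_j}.$$

The segment has length at most $\beta/2$, so $|y|\le K$ along all of it. Also $|y|\le2|b|/\beta$. Hence the gradient

$$\nabla\psi=\Big(\frac B{2(1+B)}-\frac{y^2}2,\ y\Big)$$

has norm at most $K(\|\vartheta_j\|+e_j)$ on the segment. By (15) and Cauchy–Schwarz, the replacement changes (16) by at most $K\sum_j(\|\vartheta_j\|+e_j)e_j\le K\sqrt r$.

**Conclusion.** On $[0,t_3]$, define

$$\Phi(t)=\sum_{j\in J}\psi(t\vartheta_j)-D(t).$$

We have $\Phi(0)=\Phi'(0)=0$ and $|\Phi(t_k)|\le K\sqrt r$. Moreover,

$$\frac{d^4}{dt^4}\psi(tB,tb)=\frac{3B^4}{(1+tB)^4}+\frac{12b^2B^2}{(1+tB)^5}\ge0 ,$$

so (13) gives $\Phi''''\ge r/C$. Apply the mean value theorem for divided differences at the nodes $0,0,t_1,t_2,t_3$. For some $\zeta\in[0,t_3]$,

$$\frac r{24C}\le\frac{\Phi''''(\zeta)}{24}=\sum_{k=1}^3\frac{\Phi(t_k)}{t_k^2\prod_{l\ne k}(t_k-t_l)}\le K\sqrt r .$$

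Since $r\ge n^{1/4}$ and $K=n^{O(c)}$, this is false for large $n$ when the absolute constant $c$ is small enough. ∎

## B Discussion

Our results are compatible with both theorems of Shekhovtsov et al. (2022). The VAEs of Theorem 1 are not tight, and their encoders are nearly deterministic. They differ from the flow limit of Dai & Wipf (2019) because the decoder keeps all of its noise. Fixing that noise is essential for the lower bounds.

The codes in Theorem 1 can have exponentially many words, and the Gaussian encoder variance can be exponentially small. The theorem determines what the encoder family costs. It does not show that small networks or gradient training attain this cost.

Three questions remain open. We obtain the constant $\frac12$ only for regular encoders, and the order $\log n$ for diagonal encoders with unrestricted variances. Full covariances that vary without restriction are not covered by either lower bound. Finally, we do not prove a converse to Theorem 1(a) for Bernoulli encoders.
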